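# Approachability with slowly growing memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lehrer and Solan (2009) proved that a closed set is approachable with bounded memory exactly when it contains a convex approachable set. We determine how far this characterization extends when the approaching player has a clock and his memory grows with the stage $n$. It remains valid for recall of length $o(\log\log\log n)$ and for randomized automata with $o(\log\log n)$ states. Both bounds are sharp, and recall of length $O(\log\log\log n)$ already suffices for every approachable set. When the opponent has $|J|$ actions, the number of states needed in the worst case is of order $(\log\log n)^{|J|-1}$. We also show that every closed set is either approachable with finite automata or excludable against all of them by a single strategy.

*Keywords:* Approachability; Excludability; Vector payoffs; Growing memory; Recall; Automata

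## 1. Introduction

Blackwell (1956) asked when a player in a repeated game with vector payoffs can force the average payoff to converge to a given set. He settled the question for convex sets, and Hou (1971) and Spinat (2002) settled it for all closed sets. Blackwell's strategy stores the exact average payoff, which in general takes on the order of $\log n$ bits at stage $n$.

Lehrer and Solan (2009) considered a player who is confined to bounded recall or to finite automata. Their main theorem says that he can approach every neighborhood of a closed set if and only if the set contains a convex approachable set (see also the survey of Perchet, 2013). Lehrer and Solan (2006) showed that all other closed sets are excludable against bounded recall, and obtained partial results on excludability against automata.

These results do not say how much memory the remaining approachable sets require. To measure it, we let the memory grow with time and let the player consult a clock. Recall that grows with time was studied by Neyman and Okada (2009). Slowly growing memory in stochastic games was studied by Hansen, Ibsen-Jensen and Koucký (2016) and by Hansen, Ibsen-Jensen and Neyman (2025).

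We show that there is a single threshold, $\log\log\log n$. It is the same for all games, and it is the same whether memory is measured by the length of recall or by the number of bits of an automaton. Below it the characterization of Lehrer and Solan holds unchanged. At the threshold every approachable set becomes available.

The negative part holds in a strong form. The opponent has one random sequence of actions, independent of the payoffs and of the target, that works against every automaton with $o(\log\log n)$ states: almost surely, the accumulation points of the average payoff include an entire convex approachable set. We also find the worst-case number of states up to a constant factor, and we complete the characterization of sets that are excludable against automata.

Our proofs draw on work on approximate counting. Randomized counters go back to Morris (1978), and the dependence of their size on the error probability was studied by Nelson and Yu (2022) and Aden-Ali et al. (2022). The closest work is Wang (2024), on deterministic counting. We use his lower bound for Theorem 4, and our Lemma 2 adapts his potential-function method.

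Section 2 contains an example, and Section 3 the model and the results. Section 4 gives two implications. The proofs are in Section 5.

## 2. An example

Player 1 tries to guess the action of player 2. The first coordinate of the payoff records whether $R$ was played, and the second whether the guess was correct.

| | $L$ | $R$ |
|---|---|---|
| guess $L$ | $(0,1)$ | $(1,0)$ |
| guess $R$ | $(0,0)$ | $(1,1)$ |

Suppose that player 1 wants to do exactly as well as the best constant guess. His target is then
$$V=\{(q,\max\{q,1-q\}):\ 0\le q\le 1\}.$$
If he guesses $R$ with probability $p$, his expected payoff lies on the line through $(\frac12,\frac12)$ with slope $2p-1$.

The set $V$ satisfies Blackwell's separation condition, (1) below, and is therefore approachable. Indeed, let $y$ be a point of $V$ closest to $x\notin V$. If $y$ is not the vertex, the pure action that corresponds to its arm separates. If $y$ is the vertex, then $x-y$ is proportional to $(s,-1)$ with $|s|\le 1$, and $p=(1+s)/2$ separates.

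Every closed approachable subset of $V$ contains $(0,1)$ and $(1,1)$, whose midpoint is outside $V$. Hence $V$ has no convex approachable subset. By our results, approaching a small neighborhood of $V$ takes an automaton with $\Theta(\log\log n)$ states, or recall of length $\Theta(\log\log\log n)$.

## 3. The model and main results

### 3.1. Repeated games with vector payoffs

The players have finite action sets $I$ and $J$, each with at least two elements. The payoffs $v(i,j)\in\mathbb R^d$ are scaled to have Euclidean norm at most 1, and $v$ is extended bilinearly to $\Delta(I)\times\Delta(J)$. Let $X$ be the convex hull of the payoffs. At stage $t$ the players simultaneously choose actions $i_t$ and $j_t$, which are then observed. Write $\bar x_n=\frac1n\sum_{t\le n}v(i_t,j_t)$.

A *target set* is a non-empty closed set $F\subseteq\mathbb R^d$. Put $B(F,\delta)=\{x:\operatorname{dist}(x,F)\le\delta\}$.

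**Definition 1.** A strategy $\sigma$ of player 1 *approaches* a set $F$ if for all $\varepsilon,\eta>0$ there is $N$ such that, for every strategy $\tau$ of player 2,
$$\mathbf P_{\sigma,\tau}\Big(\sup_{n\ge N}\operatorname{dist}(\bar x_n,F)\ge\varepsilon\Big)<\eta .$$
The set is *approachable* if such a $\sigma$ exists.

A target set $G$ is a *B-set* if for every $x\notin G$ there are a point $y\in G$ closest to $x$ and a $p\in\Delta(I)$ with
$$\langle v(p,q)-y,\ x-y\rangle\le 0\qquad\text{for all }q\in\Delta(J).\tag{1}$$
We use two known facts.

* **(F1)** A closed convex set $C$ is approachable if and only if for every $q\in\Delta(J)$ there is $p\in\Delta(I)$ with $v(p,q)\in C$ (Blackwell, 1956).
* **(F2)** A closed set is approachable if and only if it contains a B-set (Blackwell, 1956; Hou, 1971; Spinat, 2002).

The averages stay in the compact set $X$. So if a closed set $F$ is approachable, then so is $F\cap X$, and the B-set in (F2) can be taken inside $X$.

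The *convexity gap* of a target set is
$$\rho(F)=\inf\{\delta\ge0:\ B(F,\delta)\text{ contains a convex approachable set}\}.$$
It is finite because $X$ is approachable.

### 3.2. Strategies with growing memory

A *clocked automaton* consists of finite sets of states $S_1,S_2,\dots$, an initial distribution on $S_1$, output maps $S_t\to\Delta(I)$, and transition maps $S_t\times I\times J\to\Delta(S_{t+1})$. At stage $t$ it draws $i_t$ from the output of its current state, and then moves according to $(i_t,j_t)$. Player 2 does not see the state. The *size* of the automaton is $w(n)=\max_{t\le n}|S_t|$. The automaton is *stationary* if its sets and maps do not depend on $t$. Stationary automata are the automata of Lehrer and Solan (2009).

A strategy has *recall* $r(\cdot)$ if its mixed action at stage $n$ depends only on $n$ and on the last $\min\{r(n),n-1\}$ pairs of actions. We require $r(n+1)\le r(n)+1$, so that forgotten actions are not recovered.

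**Definition 2.** Let $g:\mathbb N\to[1,\infty)$ be non-decreasing. A target set $F$ is *approachable with recall $O(g)$* if for every $\delta>0$ some strategy with $r(n)=O(g(n))$ approaches $B(F,\delta)$. It is *approachable with $O(g)$ bits* if for every $\delta>0$ some clocked automaton with $\log w(n)=O(g(n))$ approaches $B(F,\delta)$. The implied constants may depend on $\delta$.

**Remark 1.** A clocked automaton can store the recalled actions. Hence approachability with recall $O(g)$ implies approachability with $O(g)$ bits.

### 3.3. The main results

Logarithms are natural. Put $\Lambda(n)=\log\log\log(n+16)$, which is positive for $n\ge1$.

**Theorem 1.** *Let $F$ be a target set and let $g:\mathbb N\to[1,\infty)$ be non-decreasing. Then $F$ is approachable with recall $O(g)$ if and only if it is approachable with $O(g)$ bits. Moreover:*

1. *If $\liminf g(n)/\Lambda(n)=0$, these properties hold if and only if $F$ contains a convex approachable set.*
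2. *If $\liminf g(n)/\Lambda(n)>0$, they hold if and only if $F$ is approachable.*

The next three results count states rather than bits.

**Theorem 2.** *Player 2 has a strategy $\tau^*$, which depends only on $J$ and ignores the actions of player 1, with the following property. Let $\sigma$ be a clocked automaton with $\liminf w(n)/\log\log n=0$. Then for every target set $F$,*
$$\limsup_{n\to\infty}\operatorname{dist}(\bar x_n,F)\ge\rho(F)\qquad \mathbf P_{\sigma,\tau^*}\text{-a.s.}\tag{2}$$
*Furthermore, the set of accumulation points of $(\bar x_n)$ almost surely contains a convex approachable set.*

**Theorem 3.** *Let $F$ be an approachable target set, let $\delta>0$, and put $\kappa=\min\{d,|J|-1\}$. Then $B(F,\delta)$ is approached by a clocked automaton of size $O((\log\log n)^\kappa)$, and by a strategy with recall $O(\Lambda(n))$.*

**Theorem 4.** *For every integer $\nu\ge1$ there are a game with $|J|=\nu+1$, an approachable target set $F$, and $\delta>0$, such that every clocked automaton that approaches $B(F,\delta)$ satisfies $\liminf w(n)/(\log\log n)^\nu>0$.*

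Against stationary automata, player 2 can keep the average away from the target permanently.

**Theorem 5.** *For every target set $F$ and every $\varepsilon>0$, player 2 has a strategy $\tau$ such that, against every stationary automaton, $\bar x_n$ almost surely converges to a point at distance at least $\rho(F)-\varepsilon$ from $F$.*

**Remark 2.** Let $|J|=2$, let $F$ be approachable, and let $0<\delta<\rho(F)$. By Theorems 2 and 3, the size needed to approach $B(F,\delta)$ is exactly of order $\log\log n$. In particular, the growth condition in Theorem 2 cannot be relaxed to $w(n)=O(\log\log n)$.

**Remark 3.** The clock is not counted as memory. This strengthens Theorems 2 and 4, and it is used in Theorem 3. For $|J|>2$ the exponent in Theorem 3 is optimal in the worst case as a function of $|J|$. We do not determine the best exponent for each individual set.

## 4. Implications: Excludability and no-regret

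### 4.1. Excludability

Call $F$ *excludable against automata* if there are $\delta>0$ and a strategy of player 2 under which $\liminf\operatorname{dist}(\bar x_n,F)\ge\delta$ almost surely against every stationary automaton.

If $F$ contains a convex approachable set, then every $B(F,\delta)$ with $\delta>0$ is approached by a bounded-recall strategy, and hence by a stationary automaton (Lehrer and Solan, 2009, Theorem 2). Otherwise $\rho(F)>0$ by Lemma 1 below, and Theorem 5 applies.

**Corollary 1.** *A target set is excludable against automata if and only if it contains no convex approachable set. Thus every target set is either approachable with stationary automata, to any precision, or excludable against them.*

### 4.2. Regret-free strategies

A decision maker receives $u(i,j)\in\mathbb R$ when he plays $i$ and the state of nature is $j$. Let $\bar u_n$ be his average payoff and $\bar q_n$ the empirical distribution of the states. Put $a_n=\bar u_n-\max_iu(i,\bar q_n)$. His strategy is *$\delta$-no-regret* if $\liminf a_n\ge-\delta$ almost surely for every sequence of states. Let
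$$\Gamma=\max_{q\in\Delta(J)}\Big(\sum_jq_j\max_iu(i,j)-\max_iu(i,q)\Big).$$
This number is positive unless one action is optimal in all states.

**Corollary 2.** *If a clocked automaton with $\liminf w(n)/\log\log n=0$ is $\delta$-no-regret, then $\limsup a_n\ge\Gamma-\delta$ almost surely against $\tau^*$.*

To see this, apply Theorem 2 to the vector payoffs $(e_j,u(i,j))$, where $e_j$ is the $j$th unit vector. By (F1) and the no-regret property, a convex set of accumulation points contains, for each $j$, a point $(e_j,s_j)$ with $s_j\ge\max_iu(i,j)-\delta$. So $(q,\sum_jq_js_j)$ is an accumulation point for every $q$.

Thus a decision maker with little memory can do at least as well as the best constant action, up to $\delta$, but in general he cannot track its payoff.

## 5. Proofs

The negative results rest on three lemmas. The first is geometric. An *$\varepsilon$-net* is a finite set $Q\subseteq\Delta(J)$ such that every mixed action is within $\ell_1$-distance $\varepsilon$ of $Q$.

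**Lemma 1.** *Let $F$ be a target set.*

*(i) $\rho(F)=0$ if and only if $F$ contains a convex approachable set.*

*(ii) Let $Q$ be an $\varepsilon$-net and let $L\ge\varepsilon^{-2}$. For $l\le L$ and $q\in Q$, let $z_{l,q}\in X$ be within distance $\eta$ of $v(p_{l,q},q)$ for some $p_{l,q}\in\Delta(I)$. Then there are $q_1,\dots,q_L\in Q$ with*
$$\operatorname{dist}\Big(\frac1L\sum_lz_{l,q_l},F\Big)\ge\rho(F)-\eta-2\varepsilon .$$

The second lemma is combinatorial. A *machine* of length $m$ and width $w$ over a finite alphabet $Q$ consists of sets $U_0=\{u_0\},U_1,\dots,U_m$, each with at most $w$ elements, and maps $f_t:U_{t-1}\times Q\to U_t$. A word of length $t$ *leads* from $u_0$ to a state in $U_t$ by successive application of these maps.

**Lemma 2.** *Every machine of length $m$ and width $w$ over an alphabet of $a\ge2$ letters has a state $u\in U_m$ with the following property. For each letter $q$, some word that leads to $u$ has at most $2\sqrt{awm}$ letters different from $q$.*

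The third lemma passes from machines to the infinite game. *Epoch* $k\ge2$ consists of the stages $(k-1)!+1,\dots,k!$. Given a set $Q\subseteq\Delta(J)$ with $a\ge2$ elements and a positive integer $L$, put
$$m_k=\Big\lfloor\frac{\log k}{L\log a}\Big\rfloor,\qquad \ell_k=\Big\lfloor\frac{k!-(k-1)!}{Lm_k}\Big\rfloor .$$
Under the *$(Q,L)$-rule*, epoch $k$ begins with $Lm_k$ blocks of $\ell_k$ stages each. Player 2 draws a word $W_k\in Q^{Lm_k}$ uniformly and independently of the past. In block $b$ he draws his actions independently from the $b$th letter of $W_k$. He plays a fixed action in the leftover stages, and throughout the epoch if $m_k=0$.

We draw all other randomness of the epoch in advance, in a *table* $\omega_k$ with independent entries. For each stage $t$ the table lists an output for each $s\in S_t$, a successor for each $(s,i,j)$, and an action of player 2 drawn from each $q\in Q$. The table, the word and the past are independent.

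Once the table and the state $s$ at the start of the epoch are fixed, the automaton becomes a machine over $Q$ that reads one letter per block. Its width is $w(k!+1)$. Let $y(s,\omega_k,W)$ be the average payoff over the blocks when the word is $W$.

**Lemma 3.** *Suppose that player 2 follows the $(Q,L)$-rule in all epochs of an infinite arithmetic progression $P$, against a clocked automaton with $\liminf w(n)/(\log\log n)^\nu=0$, where $\nu\ge1$. Let $F$ be a target set, $c>0$ and $\gamma\in\mathbb R$. Suppose that for every sufficiently large $k\in P$ with $w(k!+1)\le c\,m_k^\nu$, and every starting state $s$,*
$$\mathbf P\big(\operatorname{dist}(y(s,\omega_k,W),F)\ge\gamma\text{ for some word }W\big)\ge\tfrac12 .$$
*Then $\limsup\operatorname{dist}(\bar x_n,F)\ge\gamma$ almost surely.*

We also use Chebyshev's inequality in the following form. If $\xi_1,\dots,\xi_\ell$ are martingale differences in $\mathbb R^d$ of norm at most 2, then
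$$\mathbf P\Big(\Big\|\frac1\ell\sum_t\xi_t\Big\|>\varepsilon\Big)\le\frac4{\ell\varepsilon^2}.\tag{3}$$

### 5.1. Proof of Lemma 1

(i) The "if" part is immediate. Suppose that $\rho(F)=0$. For every $h\in\mathbb N$ there is a compact convex set $C_h\subseteq B(F,1/h)\cap X$ that satisfies the condition in (F1). A subsequence converges in the Hausdorff metric to a compact convex set $C\subseteq F$. Since $\Delta(I)$ is compact, $C$ satisfies the same condition.

(ii) Let $C=\frac1L\sum_l\operatorname{conv}\{z_{l,q}:q\in Q\}$, a Minkowski average. Given $q'\in\Delta(J)$, choose $q\in Q$ with $\|q-q'\|_1\le\varepsilon$ and put $p=\frac1L\sum_lp_{l,q}$. Then $v(p,q')$ is within $\eta+\varepsilon$ of $\frac1L\sum_lz_{l,q}\in C$. By (F1), the compact convex set $B(C,\eta+\varepsilon)$ is approachable, so it has a point at distance at least $\rho(F)$ from $F$. Hence some $z\in C$ satisfies $\operatorname{dist}(z,F)\ge\rho(F)-\eta-\varepsilon$.

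We finish with Maurey's sampling argument. Write $z=\frac1L\sum_l\sum_q\lambda_l(q)z_{l,q}$ with $\lambda_l\in\Delta(Q)$, and draw the $q_l$ independently from the $\lambda_l$. Then $\mathbf E\|\frac1L\sum_lz_{l,q_l}-z\|^2\le1/L\le\varepsilon^2$, so some realization is within $\varepsilon$ of $z$. ∎

### 5.2. Proof of Lemma 2

For two letters, a bound of this order is due to Wang (2024, Theorem 1.5). To serve all letters with one state, we combine a potential of his type with random tie-breaking, as in the isolation lemma of Mulmuley et al. (1987).

Discard the states to which no word leads. For a state $u$, let $b_q(u)$ be the largest number of occurrences of $q$ in a word that leads to $u$. For $u\in U_t$ with $t<m$,
$$b_q(f_{t+1}(u,q'))\ge b_q(u)+\mathbf 1_{\{q=q'\}}.\tag{4}$$
Put $R=\sqrt{awm}$, and let $(\xi_q)_{q\in Q}$ be independent and uniform on $[0,R]$. Define
$$Y_q(u)=b_q(u)+\xi_q,\qquad H_t=\max_{u\in U_t}\min_qY_q(u).$$
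Then $H_0\ge0$, and $H_{t+1}\ge H_t$ by (4).

Call $u$ *tied* if $Y_q(u)\le\min_{q'\ne q}Y_{q'}(u)<Y_q(u)+1$ for some $q$. For fixed $q$, and given the other variables, this confines $\xi_q$ to an interval of length 1. Therefore $U_t$ contains a tied state with probability at most $aw/R$.

Suppose that $U_t$ contains no tied state. Let $u$ attain $H_t$, and let $q$ attain the minimum at $u$. Every other letter $q'$ has $Y_{q'}(u)\ge H_t+1$. Applying (4) to $f_{t+1}(u,q)$ gives $H_{t+1}\ge H_t+1$. Consequently
$$\mathbf E H_m\ge m(1-aw/R)=m-R.$$
On the other hand, $H_m\le\max_{u\in U_m}\min_qb_q(u)+R$. So some $u\in U_m$ has $b_q(u)\ge m-2R$ for all $q$. ∎

### 5.3. Proof of Lemma 3

Let $K=\{k\in P:w(k!+1)\le c\,m_k^\nu\}$. We first show that $\sum_{k\in K}1/k=\infty$.

Let $n\to\infty$ along a sequence on which $w(n)/(\log\log n)^\nu\to0$, and let $h$ be the largest integer with $h!<n$. For large $n$ we have $\log\log n\le\log\log((h+1)!)\le2\log h$. For $\sqrt h\le k\le h$ it follows that
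$$w(k!+1)\le w(n),\qquad m_k\ge\frac{\log k}{2L\log a}\ge\frac{\log\log n}{8L\log a}.$$
Hence $P\cap[\sqrt h,h]\subseteq K$ for all large $n$ in the sequence. The sum of $1/k$ over $P\cap[\sqrt h,h]$ tends to infinity with $h$, which proves the claim.

Let $y_k$ be the realized average payoff over the blocks of epoch $k\in P$. Each word is drawn with probability $a^{-Lm_k}\ge1/k$, independently of the table and the past. So for large $k\in K$, the event $\operatorname{dist}(y_k,F)\ge\gamma$ has conditional probability at least $1/(2k)$ given everything that precedes the epoch, including the starting state. By Lévy's conditional Borel–Cantelli lemma, almost surely infinitely many of these events occur.

At most $(k-1)!+Lm_k$ of the first $k!$ stages lie outside the blocks of epoch $k$. Therefore $\|\bar x_{k!}-y_k\|\to0$ along $P$, and the lemma follows. ∎

### 5.4. Proof of Theorem 2

For each $h\ge1$ fix a $(1/h)$-net $Q_h$ with at least two elements. The strategy $\tau^*$ follows the $(Q_h,h^2)$-rule in the epochs whose index is an odd multiple of $2^h$. It plays a fixed action at all other stages.

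Fix $h$, and write $\varepsilon=1/h$, $Q=Q_h$, $a=|Q|$ and $L=h^2$. We verify the hypothesis of Lemma 3 with
$$\nu=1,\qquad c=\frac{\varepsilon^2}{4a},\qquad \gamma=\rho(F)-5\varepsilon .$$
Consider an epoch $k$ of this progression with $w:=w(k!+1)\le c\,m_k$, and write $m=m_k$.

**Step 1** *(Most tables are good).* Fix a block, a state at its start, and a letter $q$. The table then determines the average payoff in the block and the empirical distribution $p$ of player 1's actions in it. The vectors $v(i_t,j_t)-v(i_t,q)$ are martingale differences. By (3), the average payoff is within $\varepsilon$ of $v(p,q)$, except with probability $4/(\ell_k\varepsilon^2)$.

Call the table *good* if this holds for all blocks, states and letters. There are at most $Lmwa$ such triples, so the table fails to be good with probability at most $Lm^2/\ell_k$. This is less than $\frac12$ for large $k$.

**Step 2** *(Interchangeable words).* Fix a good table and a starting state $u_0$. Divide the blocks into $L$ consecutive segments of $m$ blocks each. Note that $2\sqrt{awm}\le\varepsilon m$. Applying Lemma 2 to the segments in turn, we obtain states $u_1,\dots,u_L$ and words $W_{l,q}\in Q^m$ with two properties:

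* in segment $l$, the word $W_{l,q}$ leads from $u_{l-1}$ to $u_l$;
* at most $\varepsilon m$ letters of $W_{l,q}$ differ from $q$.

Let $z_{l,q}$ be the average payoff when $W_{l,q}$ is read from $u_{l-1}$ in segment $l$, and let $p_{l,q}$ be the empirical distribution of player 1's actions in that run. Compare the average payoff of each block with $v(p,q)$, where $p$ is the block's own empirical distribution. The error is at most $\varepsilon$ if the block's letter is $q$, and at most 2 otherwise. Hence $\|z_{l,q}-v(p_{l,q},q)\|\le3\varepsilon$.

**Step 3** *(A word that leads far from $F$).* For any $q_1,\dots,q_L\in Q$, the concatenation $W_{1,q_1}\cdots W_{L,q_L}$ passes through $u_1,\dots,u_L$. Its average payoff is therefore $\frac1L\sum_lz_{l,q_l}$. By Lemma 1(ii), one of these averages is at distance at least $\rho(F)-5\varepsilon$ from $F$. So Lemma 3 applies. Since $h$ is arbitrary, (2) follows.

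**Step 4** *(Accumulation points).* Almost surely, (2) holds simultaneously for all non-empty finite sets $E$ of rational points. Fix such a play, and let $A$ be the set of accumulation points of $(\bar x_n)$. This set is compact, and $\operatorname{dist}(\bar x_n,A)\to0$. Given $\eta>0$, choose $E$ within Hausdorff distance $\eta$ of $A$. Then
$$\rho(A)\le\rho(E)+\eta\le\limsup\operatorname{dist}(\bar x_n,E)+\eta\le2\eta .$$
Thus $\rho(A)=0$, and Lemma 1(i) completes the proof. ∎

### 5.5. Proof of Theorem 3

Player 1 applies Blackwell's rule to an estimate of the average payoff, which he maintains by sampling.

Let $G\subseteq F\cap X$ be a B-set. Assume $\delta<1$, and put $\eta=(\delta/9)^2$ and $M=\lceil2/\eta\rceil$. Define
$$T_1=M,\qquad n_k=\lceil T_k/M\rceil,\qquad T_{k+1}=T_k+n_k,\qquad \alpha_k=n_k/T_{k+1}.$$
Then $1/(M+1)\le\alpha_k\le\eta$. *Period* $k$ consists of the stages $T_k+1,\dots,T_{k+1}$. In the first $M$ stages player 1 plays a fixed action.

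**Step 1** *(The automaton).* Let $Z\subseteq X$ be a finite set such that every point of $X$ is within $\eta/(M+1)$ of $Z$. For each $z\in Z$, choose a closest point $y(z)\in G$ and a mixed action $p(z)$ that satisfy (1) with $x=z$. If $z\in G$, any mixed action will do.

For each $p\in\Delta(I)$ we can write
$$v(p,j)=c_0+\sum_{l=1}^\kappa\theta_l(j)c_l,\qquad \theta_l(j)\in[0,1],\quad\|c_l\|\le2\ \ (l\ge1).\tag{5}$$
If $\kappa=d$, take $c_0=(-1,\dots,-1)$ and $c_l=2e_l$. Otherwise label $J=\{0,\dots,\kappa\}$, and take $c_0=v(p,0)$, $c_l=v(p,l)-v(p,0)$ and $\theta_l(j)=\mathbf 1_{\{j=l\}}$.

In period $k$ the state consists of an estimate $z_k\in Z$, with $z_1$ arbitrary, and of $\kappa$ counters. The counters start the period at zero and are capped at
$$R_k=\min\big\{n_k,\ \lceil32\kappa^2\eta^{-2}\log(k+1)\rceil\big\}.$$
The automaton plays $p_k=p(z_k)$ throughout the period and uses (5) with $p=p_k$. After stage $t$ it raises counter $l$ by one with probability $\theta_l(j_t)R_k/n_k$, unless that counter has reached the cap.

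Let $N_l$ be the final value of counter $l$, and let $\hat u_k$ be the projection of $c_0+\sum_l(N_l/R_k)c_l$ on $X$. The next estimate $z_{k+1}$ is a point of $Z$ closest to $(1-\alpha_k)z_k+\alpha_k\hat u_k$.

Period $k$ uses $|Z|(R_k+1)^\kappa$ states. Since $T_k$ grows geometrically, stage $n$ lies in a period with $k=O(\log n)$. Hence $w(n)=O((\log\log n)^\kappa)$.

**Step 2** *(Sampling errors).* Steps 2 and 3 are valid even if player 2 observes the states, because all conditioning is on the entire past, states included.

Let $g_k$ be the average payoff in period $k$, let $q_k$ be the empirical distribution of player 2's actions in it, and put $u_k=v(p_k,q_k)$. Call the period *good* if $\|g_k-u_k\|\le\eta$ and $\|\hat u_k-u_k\|\le\eta$. By (3), applied to $v(i_t,j_t)-v(p_k,j_t)$, the first inequality fails with probability at most $4/(n_k\eta^2)$.

For the second, let $\bar\theta_l\in[0,1]$ be the average of $\theta_l(j_t)$ over the period, and let $N'_l$ be the count without the cap. A Bernoulli variable $\zeta$ with mean $\pi$ satisfies $\mathbf Ee^{\lambda(\zeta-\pi)}\le e^{\lambda^2\pi}$ for $|\lambda|\le1$. Successive conditioning gives
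$$\mathbf E\,e^{\lambda(N'_l-R_k\bar\theta_l)}\le e^{\lambda^2R_k}.$$
Capping can only bring the count closer to $R_k\bar\theta_l$. Markov's inequality with $\lambda=\pm\eta/(4\kappa)$ therefore yields
$$\mathbf P\Big(|N_l/R_k-\bar\theta_l|>\frac\eta{2\kappa}\Big)\le2e^{-\eta^2R_k/(16\kappa^2)}.$$
For large $k$ the right-hand side is at most $2/(k+1)^2$. If none of these $\kappa$ events occurs, then $\|\hat u_k-u_k\|\le\eta$, by (5) and because $u_k\in X$. So the probability that period $k$ is not good is bounded by a summable sequence that does not depend on $\tau$.

**Step 3** *(Convergence).* Put $D_k=\operatorname{dist}(z_k,G)$ and $E_k=\|z_k-\bar x_{T_k}\|$. Suppose that period $k$ is good, and write $\alpha=\alpha_k$ and $z'=(1-\alpha)z_k+\alpha u_k$. The rounding error is at most $\alpha\eta$, so $\|z_{k+1}-z'\|\le2\alpha\eta$. By (1),
$$\|z'-y(z_k)\|^2\le(1-\alpha)^2D_k^2+4\alpha^2 .$$
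We also have $\|z'-y(z_k)\|\le2$, $\alpha\le\eta\le1$, and $\bar x_{T_{k+1}}=(1-\alpha)\bar x_{T_k}+\alpha g_k$. It follows that
$$D_{k+1}^2\le(1-\alpha)D_k^2+16\alpha\eta,\qquad E_{k+1}\le(1-\alpha)E_k+3\alpha\eta .$$

Put $\mu=M/(M+1)$. If all periods from $K$ on are good, then for $k\ge K$,
$$D_k^2\le16\eta+4\mu^{k-K},\qquad E_k\le3\eta+2\mu^{k-K}.$$
For $n$ in period $k$ we have $\|\bar x_n-\bar x_{T_k}\|\le2\eta$. Hence
$$\operatorname{dist}(\bar x_n,F)\le D_k+E_k+2\eta\le\delta+4\mu^{(k-K)/2}.$$
By Step 2, the probability that all periods from $K$ on are good tends to 1 as $K\to\infty$, uniformly in $\tau$. So the automaton approaches $B(F,\delta)$.

**Step 4** *(Recall).* Player 1 now stores information in his own actions, a device used by Lehrer (1988) and by Lehrer and Solan (2009). Choose a constant $A>0$ such that $b(n)=\lceil A\Lambda(n)\rceil\ge\log_2w(n)$ for all $n$, and put $H=\lceil2/\delta\rceil$.

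Play proceeds in rounds. Suppose that the automaton has been run for $t$ stages when a round begins, and let $b=b(t+1)$. In the first $b$ stages of the round, player 1 uses two of his actions to spell a binary code of the automaton's current state. Meanwhile the automaton and its clock are frozen. He then runs the automaton for $Hb$ stages. This schedule is deterministic.

The codes only reveal states to player 2. So by Steps 2 and 3, the average over the running stages approaches $B(F,\delta)$. The fraction of spelling stages up to stage $n$ is at most $1/H+b(n)/n$. Hence the procedure approaches $B(F,2\delta)$.

By Kuhn's theorem, the procedure is equivalent to the behavior strategy that plays the conditional distribution of the next action given the history. The last completed code identifies the state at the time it was spelled. The conditional distribution of the current state is then determined, through Bayes' rule, by that code and the subsequent pairs of actions. Player 2's probabilities cancel in this computation, because they depend only on the observed history. If this part of the history is impossible under the procedure, let player 1 play a fixed action.

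The resulting strategy looks back only to the start of the last completed code, or to stage 1 if there is none. Its recall satisfies $r(n+1)\le r(n)+1$ and $r(n)\le(H+2)b(n)=O(\Lambda(n))$. Since $\delta$ is arbitrary, the theorem follows. ∎

### 5.6. Proof of Theorem 1

By Remark 1, it suffices to show in each case that the stated condition is sufficient for recall $O(g)$ and necessary for $O(g)$ bits.

*Case 1.* Sufficiency is the result of Lehrer and Solan quoted in Section 4.1. For necessity, suppose that an automaton with $\log w(n)=O(g(n))$ approaches $B(F,\delta)$. Along a subsequence $\log w(n)=o(\Lambda(n))$, so $\liminf w(n)/\log\log n=0$. Theorem 2 gives $\rho(F)\le\delta$. This holds for every $\delta>0$, so Lemma 1(i) applies.

*Case 2.* Here $\Lambda=O(g)$, so sufficiency follows from Theorem 3. For necessity, suppose that every $B(F,1/h)$ is approachable. By (F2) it contains a B-set $G_h\subseteq X$. A subsequence converges in the Hausdorff metric to a compact set $G\subseteq F$. If $x\notin G$, then $x\notin G_h$ for large $h$ in the subsequence. Take pairs $(y_h,p_h)$ that satisfy (1) for $G_h$, and let $(y,p)$ be a limit point. Then $y$ is a point of $G$ closest to $x$, and (1) holds. So $G$ is a B-set and $F$ is approachable. ∎

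### 5.7. Proof of Theorem 4

Let $|J|=\nu+1$ and $I=\{0,1\}^J$. Ignoring the scaling of payoffs, which plays no role here, put
$$v(i,j)=(e_j,i(j)),\qquad F=\{(q,\|q\|):q\in\Delta(J)\}.$$

**Step 1** *($F$ is approachable).* Let $N_t$ be the vector that counts player 2's actions in the first $t$ stages. At stage $t+1\ge2$, player 1 sets each coordinate $i(j)$ to 1 with probability $N_t(j)/\|N_t\|$. For $N\ne0$,
$$0\le\|N+e_j\|-\|N\|-\frac{N(j)}{\|N\|}\le\frac1{2\|N\|}.$$
Since $\|N_t\|\ge t/\sqrt{|J|}$, summation gives
$$\sum_{t=1}^{n-1}\frac{N_t(j_{t+1})}{\|N_t\|}=\|N_n\|+O(\log n).$$
Apart from the first stage, the last coordinate of $n\bar x_n$ differs from this sum by a martingale with increments bounded by 1. The other coordinates form the vector $N_n$. By the Azuma–Hoeffding inequality, the strategy approaches $F$.

**Step 2** *(The lower bound).* Wang (2024, Theorem 1.4) proved that, for $m\ge3(\nu+1)$, a machine over $\nu+1$ letters whose final state determines the count of every letter to within $m/(3\nu)$ has width $\Omega(m^\nu)$. The implied constant depends only on $\nu$. Consequently there is $c>0$ with the following property. Every machine of such a length $m$ and of width at most $cm^\nu$ has two words $W,W'$ that lead to the same final state and whose empirical distributions satisfy $\|q-q'\|_\infty\ge1/(3\nu)$.

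Let $\beta$ be the minimum of $\|q\|+\|q'\|-\|q+q'\|$ over all $q,q'\in\Delta(J)$ with $\|q-q'\|_\infty\ge1/(3\nu)$. Distinct probability vectors are not proportional, so $\beta>0$.

Suppose that $\liminf w(n)/(\log\log n)^\nu=0$. Let player 2 follow the $(J,2)$-rule in every epoch, so that the letters are pure actions. Take a large $k$ with $w(k!+1)\le c\,m_k^\nu$, any table and any starting state. Choose $W,W'$ as above for the first $m_k$ blocks. Both words lead to the same state, so the payoffs in the last $m_k$ blocks do not depend on which of them came first. Hence
$$y(WW')+y(W'W)=y(WW)+y(W'W').$$
The function $\psi(q,s)=s-\|q\|$ vanishes on $F$ and is $\sqrt2$-Lipschitz. By the last identity,
$$\psi(y(WW'))+\psi(y(W'W))-\psi(y(WW))-\psi(y(W'W'))=\|q\|+\|q'\|-\|q+q'\|\ge\beta .$$
So one of the four averages is at distance at least $\beta/(4\sqrt2)>\beta/6$ from $F$. By Lemma 3, $\limsup\operatorname{dist}(\bar x_n,F)\ge\beta/6$ almost surely. The theorem holds with $\delta=\beta/7$. ∎

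### 5.8. Proof of Theorem 5

We prove the statement with $5\varepsilon$ in place of $\varepsilon$. Let $Q$ be an $\varepsilon$-net of completely mixed actions, and choose an integer $L\ge\max\{\varepsilon^{-2},|Q|/\varepsilon\}$. A *plan* is an element $\pi\in Q^L$.

**Step 1** *(The strategy).* Round $h$ consists of $|Q|+L$ blocks of $h$ stages each. Player 2 first plays one test block for each $q\in Q$, drawing his actions independently from $q$, and records its average payoff $z_h(q)$. Put
$$D_h(\pi)=\operatorname{dist}\Big(\frac1L\sum_lz_h(\pi_l),F\Big).$$
He keeps the plan $\pi$ of the previous round if $D_h(\pi)\ge\max D_h-\varepsilon$. Otherwise, and in the first round, he adopts a maximizer of $D_h$. In the $l$th remaining block he draws his actions independently from the $l$th entry of his plan.

**Step 2** *(Block averages converge).* Fix a stationary automaton, and let $p(s)$ be its mixed output in state $s$. Each $q\in Q$ induces a transition matrix $P_q$ on its states. All $q\in Q$ are completely mixed, so these matrices have their positive entries in the same positions. They therefore have the same closed communicating classes. From any state, such a class is reached within a bounded number of stages with probability bounded away from zero, whichever elements of $Q$ are used. Hence the state is almost surely absorbed in one of them.

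For a closed class $K$ and $q\in Q$, let $\mu$ be the invariant distribution of $P_q$ on $K$, and put
$$z^K(q)=v\Big(\sum_{s\in K}\mu(s)p(s),\ q\Big).$$
The function $s\mapsto v(p(s),q)-z^K(q)$ has $\mu$-mean zero. By irreducibility it equals $\phi-P_q\phi$ for some $\phi:K\to\mathbb R^d$. In a $q$-block that starts in $K$, with $s_t$ denoting the state, the vectors
$$v(i_t,j_t)-z^K(q)+\phi(s_{t+1})-\phi(s_t)$$
are bounded martingale differences, and the $\phi$-terms telescope. By the Azuma–Hoeffding inequality, the probability that the average of such a block in round $h$ deviates from $z^K(q)$ by a fixed amount is exponentially small in $h$. By the Borel–Cantelli lemma, almost surely the averages of all $q$-blocks converge to $z(q):=z^K(q)$, where $K$ is the class that is reached.

**Step 3** *(The plan stabilizes).* It follows that $D_h(\pi)\to D(\pi):=\operatorname{dist}(\frac1L\sum_lz(\pi_l),F)$ for each of the finitely many plans. From some round on, $|D_h-D|\le\varepsilon/4$. A plan adopted after that round satisfies $D(\pi)\ge\max D-\varepsilon/2$, and so it is never abandoned. Thus the plan is eventually equal to some $\pi^*$. By the rule for keeping a plan, and by Lemma 1(ii) with $\eta=0$,
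$$D(\pi^*)\ge\max D-\varepsilon\ge\rho(F)-3\varepsilon .$$
The length of a round is negligible relative to the time that precedes it. Hence $\bar x_n$ converges to
$$\frac1{|Q|+L}\Big(\sum_{q\in Q}z(q)+\sum_lz(\pi_l^*)\Big).$$
This point is within $2\varepsilon$ of $\frac1L\sum_lz(\pi^*_l)$, so its distance from $F$ is at least $\rho(F)-5\varepsilon$. ∎
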